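# Anchor States in Remote Estimation: Source-Based Versus Estimation-Based Age Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study push-based remote estimation of an irreducible $N$-state Markov chain, where the cost is a penalty on the age of incorrect information (AoII) plus a transmission cost. Delays are i.i.d. with an arbitrary distribution, packets can be preempted, feedback is instantaneous, and the monitor holds the last delivered value. The known optimum policies use one threshold for each pair of source state and estimate, and recent work lowers their complexity by keeping only the estimate. We show that keeping the source state instead gives a much stronger worst-case guarantee.

We assume that the penalty is nondecreasing, common to all estimates, and of polynomial growth order $K$. We also assume that continuous transmission delivers a packet within any one sojourn of the source with probability at least $\eta>0$. Then a policy described by one threshold, one timeout and one bit per state is within a factor of the best causal policy that depends only on $K$ and $\eta$. The factor is explicit but large. The policy is computed from return-time distributions, without solving a decision process. Up to the same factor, the optimum cost equals the expected minimum of an explicit state index over a window of the source path. In contrast, for linear AoII and fixed $\eta\le 1/2$, the best estimation-based thresholds lose a worst-case factor $\Theta(N)$ over sources with at most $N$ states.

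## I. Introduction

A sensor that pays for each transmission must decide which changes of a process are worth reporting. The age of information [1] measures how old the monitor's sample is. The age of incorrect information (AoII) [2] measures how long the monitor has been wrong. For a source $X_t$ and an estimate $\hat X_t$, it is

$$\Delta_t=t-\max\{s\le t: X_s=\hat X_s\}.$$

AoII resets at no cost whenever the source returns to the estimate. The value of a transmission therefore depends on the state being sent. A state that the source revisits regularly keeps resetting the age long after its delivery.

Early AoII work concentrated on symmetric sources [2], [3], for which all states are equally valuable. For a general continuous-time Markov source with exponential delays, Cosandal, Akar and Ulukus [4] showed that the optimum policy uses $N(N-1)$ thresholds, one for each pair of source state and estimate. Luo and Pappas [5] obtained a similar structure for the age of consecutive error. Bountrogiannis et al. [6] studied thresholds indexed by the pair and a hybrid-ARQ count, and found numerically that they match the optimum.

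These tables are expensive to optimize, so [4] and [6] also propose smaller policy classes. The work closest to ours is that of Cosandal, Ulukus and Akar [7]. It keeps one threshold per estimate and optimizes these thresholds over a phase-type channel, using dual-regime absorbing Markov chains and a semi-Markov decision process (SMDP). The evidence that such reduced classes come close to the optimum is numerical. We know of no worst-case guarantee for them, and of no expression for the order of the optimum cost of a general source.

This paper addresses both questions under two standing assumptions. The penalty is nondecreasing, common to all estimates, and of growth order $K$. The channel can deliver within one sojourn of the source with probability at least $\eta>0$. Our contributions are as follows.

- We give each state an index computed from its truncated return time. For every finite irreducible chain, the states of small index split into clusters. We call the best state of a cluster its *anchor*.
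- We propose the *anchor policy*: during a mismatch, send an anchor immediately, and send any other state once the age reaches a common threshold. Its cost is within a factor $C(K,\eta)$ of the optimum over all causal policies. This factor does not depend on $N$, the mixing time or the transmission price.
- We determine the optimum cost to within the same factor, as the expected minimum of the index over a window of the stationary source.
- For linear AoII and fixed $\eta\le1/2$, we prove that the worst-case loss of optimally chosen estimation-based thresholds is $\Theta(N)$. The lower bound already holds for a reversible source and a one-slot delay.

Several ingredients are borrowed. The decomposition at synchronization times follows [4], [7]. The common threshold is the ski-rental rule [8]. The timeout and Lemma 4(a) adapt the restart analysis of Luby, Sinclair and Zuckerman [9]. Choosing one low-index representative per cluster is inspired by facility location [10] and metastability theory [11]. Our cluster lemma needs neither a metric nor reversibility.

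Section II gives preliminaries, and Section III develops clusters and anchors. Section IV describes the system. Section V proves the guarantee for the anchor policy, Section VI treats estimation-based thresholds, and Section VII concludes.

## II. Preliminaries

### A. Notation

The source is an irreducible chain on $N\ge2$ states, with transition matrix $\mathbf Q=(q_{ij})$ and stationary distribution $\pi$. We write $\mathbb P_j,\mathbb E_j$ for the chain started at $j$, and $\mathbb P_\pi,\mathbb E_\pi$ for the two-sided stationary chain. We write $x\wedge y=\min(x,y)$.

The penalty $f$ is nondecreasing, with $f(0)=0<f(1)$. It has *growth order* $K\ge0$, meaning that $f(cx)\le c^Kf(x)$ for all positive integers $c,x$. This includes every penalty given on $x\ge1$ by a polynomial of degree $K$ with nonnegative coefficients. Let $F(n)=\sum_{k=1}^nf(k)$. Grouping terms in blocks of $c$ gives

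$$F(cn)\le c^{K+1}F(n). \tag{1}$$

### B. Excursions and Absorbing Markov Chains

An *excursion from $j$* runs from one visit to $j$ to the next. Its length is $R\ge1$, and it contains $T=R-1$ slots away from $j$. Successive excursions are i.i.d., so Wald's identity applies to them.

We also use Kac's cycle formula [12]: the stationary mean of a per-slot quantity is $\pi_j$ times its expected sum over one excursion from $j$. In particular, $\mathbb E_jR=1/\pi_j$.

Fix an integer $\tau\ge1$, and call $\tau$ consecutive slots a *window*. Define

$$u_j=\mathbb E_jF(T\wedge\tau)=\sum_{k=1}^{\tau}f(k)\,\mathbb P_j(R>k),\qquad w_j=\mathbb E_j[R\wedge\tau]=\sum_{k=0}^{\tau-1}\mathbb P_j(R>k),$$

$$\rho_j=\frac{u_j}{w_j},\qquad \nu=\frac{F(\tau)}{\tau},\qquad h(i,j)=\mathbb P_i(X_t=j\text{ for some }1\le t\le\tau).$$

We call $\rho_j$ the *index* of $j$. Monotonicity of $f$ gives $F(n)\le\nu n$ for $n\le\tau$. This inequality, the definition of $u_j$ and Kac's formula give, respectively,

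$$\rho_j\le\nu\le f(\tau),\qquad \mathbb P_j(R>\tau)\le\frac{u_j}{F(\tau)},\qquad \mathbb P_\pi(j\text{ is visited in a given window})=\pi_jw_j. \tag{2}$$

These quantities come from the chain in which $j$ is absorbing. Let $\mathbf Q_j$ be $\mathbf Q$ without row and column $j$, and let $\mathbf q_j$ be row $j$ without its diagonal entry. Then $\mathbb P_j(R>k)=\mathbf q_j\mathbf Q_j^{k-1}\mathbf 1$ for $k\ge1$, and $1-h(i,j)=(\mathbf Q_j^\tau\mathbf 1)_i$ for $i\ne j$. Computing all of them takes $O(N^3\tau)$ arithmetic operations.

## III. Regular States, Clusters and Anchors

This section concerns the source alone.

**Definition 1.** A state $j$ is *regular* if $\rho_j\le\nu/16$. For regular states, write $i\sim j$ if $i=j$ or $h(i,j)>1/2$.

By (2), a regular state satisfies

$$\mathbb P_j(R>\tau)\le \frac{w_j}{16\tau}. \tag{3}$$

**Lemma 1.** The relation $\sim$ is an equivalence relation on the regular states.

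**Proof:** We first show that, for a regular state $j$, any state $i$ and any integer $k\ge1$,

$$\mathbb P_j(i\text{ is visited by time }k\tau)\,\bigl(1-h(i,j)\bigr)\le\frac{k+1}{16}. \tag{4}$$

Start at $j$, and call an excursion long if $R>\tau$. Let $M$ count the excursions that start by time $k\tau$, stopping the count at the first long one. Then $M$ is a stopping time for the excursion sequence, and $\sum_{m\le M}(R_m\wedge\tau)\le(k+1)\tau$. Wald's identity gives $\mathbb EM\le(k+1)\tau/w_j$. By (3), a long excursion starts by time $k\tau$ with probability

$$\mathbb EM\cdot\mathbb P_j(R>\tau)\le(k+1)/16.$$

Suppose that $i$ is visited by time $k\tau$ and that $j$ is absent from the next $\tau$ slots. The excursion in progress is then long. The strong Markov property now gives (4).

For symmetry, let $i\ne j$ be regular with $h(j,i)>1/2$. Taking $k=1$ in (4) gives $h(i,j)>3/4$. Exchanging the two states then gives $h(j,i)>3/4$.

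For transitivity, let $i\sim j\sim j'$ be distinct. From $i$, the chain visits $j'$ by time $2\tau$ with probability at least $9/16$. Taking $k=2$ in (4) gives $1-h(j',i)\le1/3$, so $j'\sim i$. $\blacksquare$

**Definition 2.** The equivalence classes are called *clusters*. In each cluster, fix a state of smallest index and call it the *anchor*. The set of anchors, which may be empty, is $\mathcal A$.

A regular state outside the cluster of an anchor $a$ is *foreign* to $a$. An excursion from $a$ is *broken* if $R>\tau$ or if it visits a foreign state.

**Lemma 2.** For every anchor $a$, $\mathbb P_a(\text{broken})\le2\,\mathbb P_a(R>\tau)$.

**Proof:** A foreign state $i$ has $h(i,a)\le1/2$. Hence, once an excursion reaches a foreign state, it has $R>\tau$ with probability at least $1/2$. It follows that $\mathbb P_a(\text{foreign visit},\,R\le\tau)\le\mathbb P_a(R>\tau)$. $\blacksquare$

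The two quantities that govern the cost are

$$\Psi=\mathbb E_\pi\Bigl[\min_{0\le t<\tau}\rho_{X_t}\Bigr],\qquad \Phi=\sum_{a\in\mathcal A}\pi_au_a. \tag{5}$$

**Lemma 3.** $\Phi\le\frac43\Psi$.

**Proof:** Fix a window of the stationary chain. Let $E_a$ be the event that it contains $a$ but no state foreign to $a$. These events are disjoint, and on $E_a$ the smallest index in the window is $\rho_a$.

If the window contains both $a$ and a foreign state, then a broken excursion from $a$ starts or ends in the window. By stationarity, such an excursion starts at a given slot with probability $\pi_a\mathbb P_a(\text{broken})$, and ends there with the same probability. By (2), Lemma 2 and (3),

$$\mathbb P_\pi(E_a)\ge\pi_aw_a-4\tau\pi_a\mathbb P_a(R>\tau)\ge\tfrac34\pi_aw_a.$$

Therefore $\Psi\ge\sum_a\rho_a\mathbb P_\pi(E_a)\ge\frac34\Phi$. $\blacksquare$

## IV. System Model

We use the system of [7], with an arbitrary delay distribution and with preemption allowed at any time. Initially, $X_0\sim\pi$ and $\hat X_0=X_0$. In slot $t$, the transmitter either idles ($\delta_t=0$) or transmits ($\delta_t=1$).

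A packet started in slot $t$ carries $X_t$ and has a delay $D$. Delays are i.i.d. positive integers, independent of the source. The packet is delivered if it is transmitted in slots $t,\dots,t+D-1$ and $X_t=\dots=X_{t+D}$. In that case, $\hat X_{t+D}=X_{t+D}$. A packet is dropped when the source changes, the transmitter idles, or a new packet is started. The estimate changes only at deliveries.

A *causal policy* may be randomized and may use the entire history of the source, the actions and the acknowledgments. It does not observe the remaining delay or the channel phase of a packet. For a transmission price $\lambda\ge0$, let

$$J(\phi)=\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=0}^{n-1}\bigl(f(\Delta_t)+\lambda\delta_t\bigr),\qquad J^*=\inf_{\phi\text{ causal}}J(\phi).$$

Every slot with $\Delta_t=0$ starts a *cycle*, which ends just before the next such slot. A cycle with estimate $j$ is a *cycle-$j$*. It covers one full excursion from $j$ unless a delivery cuts it short.

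### A. Channel Parameters

Let

$$\ell=\min_{n\ge1}\frac{n}{\mathbb P(D\le n)},$$

and let the *timeout* $d$ be a minimizer, so that $1\le d\le\ell$. An *attempt* transmits one packet until it is delivered, the source changes, or $d$ slots have been used. In state $i$, it succeeds with probability $s_i=\sum_{n\le d}\mathbb P(D=n)q_{ii}^n$.

We assume that, for some $\eta\in(0,1]$,

$$\frac{s_i}{1-q_{ii}^d\,\mathbb P(D>d)}\ge\eta\quad\text{for all }i. \tag{6}$$

The left side is the probability that consecutive attempts deliver $i$ before the source leaves $i$. Such an $\eta$ exists exactly when every $q_{ii}$ is positive.

From now on, the window length is

$$\tau=\min\{n\in\mathbb Z: n\ge\ell,\ F(n)\ge\lambda\ell\}. \tag{7}$$

**Example 1.** For geometric delays with parameter $p$, we may take $d=1$, and $\ell=1/p$. The timeout has no effect, since the channel is memoryless. The left side of (6) is $pq_{ii}/(1-(1-p)q_{ii})$. For $p=0.8$ and $q_{ii}\ge0.4$, as in the geometric examples of [7], we may take $\eta=1/3$.

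### B. Threshold Policies

A *threshold policy* transmits, in consecutive attempts, exactly when $\Delta_t$ is at least a positive threshold determined by $X_t$ and $\hat X_t$. We also allow the threshold to be drawn at random at the start of each cycle. Such a policy never interrupts an attempt.

The *rate* of a count or a cost is its long-run expected value per slot. Under a threshold policy, the cycles form a finite-state Markov renewal process whose lengths have geometric tails. Hence all rates used below exist.

Let $\xi$ be a unit-mean exponential random variable, and set

$$\Gamma=\mathbb E\bigl[(4+\xi/\eta)^{K+1}\bigr].$$

**Lemma 4.**

(a) Under any causal policy, condition on the history at the start of a cycle and on the whole source path. Consider the slots of that cycle with ages $1,\dots,m$. The expected number of them used for transmission is at least $\ell/2$ times the probability that one of them ends with a delivery.

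(b) Under a threshold policy, consider any family of attempts selected by the history at their start. The rate of slots they occupy is at most $\ell/\eta$ times the rate of their deliveries.

(c) Suppose that a threshold policy transmits in every slot of a cycle from some slot of age at most $\tau$ onward. Given the history at that slot, the expected total penalty of the cycle is at most $\Gamma F(\tau)$.

The proof is given in Appendix A.

## V. The Anchor Policy and the Optimum Cost

**Definition 3.** The *anchor policy* $\phi_{\mathcal A}$ is the threshold policy with threshold $1$ when $X_t\in\mathcal A$, and threshold $\tau$ otherwise.

Its thresholds do not depend on the estimate. Given $d$ and $\tau$, it is computed in $O(N^3\tau)$ arithmetic operations by Section II-B.

**Theorem 1.** For every finite irreducible source and delay distribution satisfying (6), every penalty of growth order $K$, and every $\lambda\ge0$,

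$$\frac{\Psi}{1+2^{2K+3}}\ \le\ J^*\ \le\ J(\phi_{\mathcal A})\ \le\ \frac{62\,\Gamma}{\eta}\,\Psi .$$

In particular, $J(\phi_{\mathcal A})\le C J^*$, where $C=C(K,\eta)=62(1+2^{2K+3})\Gamma/\eta$.

The middle inequality is immediate. We prove the other two in turn.

### A. Proof of the Lower Bound

Fix a causal policy, and put $c_0=2^{2K+3}$. We first show that every cycle-$j$ satisfies

$$\mathbb E[\text{cost of the cycle}\mid\text{history at its start}]\ge u_j/c_0. \tag{8}$$

Condition also on the source path, which fixes $T$. It suffices to show that the conditional expected cost is at least $F(T\wedge\tau)/c_0$.

*Case $\tau>\lceil\ell\rceil$.* By (7), $F(\tau-1)<\lambda\ell$. Since $\tau\le2(\tau-1)$, (1) gives $F(\tau)\le2^{K+1}\lambda\ell$. Let $y$ be the probability that a delivery cuts the cycle short. By Lemma 4(a), the expected cost is at least

$$(1-y)F(T)+\frac{y\lambda\ell}{2}\ge\frac{F(T\wedge\tau)}{2^{K+2}}.$$

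*Case $\tau=\lceil\ell\rceil$.* Let $m=\lfloor\ell/4\rfloor$. By Lemma 4(a), a slot of age $1,\dots,m$ ends with a delivery with probability at most $2m/\ell\le1/2$. Otherwise, the cycle pays at least $F(T\wedge(m+1))$. Since $4(m+1)\ge\tau$, (1) shows that this is at least $F(T\wedge\tau)/4^{K+1}$. This proves (8).

Now let $\mu_t=\min_{t-\tau<s\le t}\rho_{X_s}$, so that $\mathbb E\mu_t=\Psi$. Consider a cycle-$j$. In a slot of age below $\tau$, the state $j$ lies in the last window, so $\mu_t\le\rho_j$. There are at most $R\wedge\tau$ such slots. In every other slot, $\mu_t\le\nu\le f(\Delta_t)$ by (2). Hence, given the history at the start of the cycle,

$$\mathbb E\sum_{t\in\text{cycle}}\mu_t\le\rho_jw_j+\mathbb E[\text{cost of the cycle}]\le(1+c_0)\,\mathbb E[\text{cost of the cycle}].$$

Sum over the cycles that start before slot $n$. The last of them lies inside one of the $N$ excursions covering slot $n-1$. The lengths of these excursions have geometric tails uniformly in $n$, so the last cycle has bounded expected cost. Thus

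$$n\Psi\le(1+c_0)\,\mathbb E\sum_{t<n}\bigl(f(\Delta_t)+\lambda\delta_t\bigr)+O(1).$$

Dividing by $n$ proves the lower bound. $\blacksquare$

### B. Proof of the Upper Bound

Let $\theta=\sum_{a\in\mathcal A}\pi_a\mathbb P_a(R>\tau)$. By (2),

$$\nu\tau\theta=F(\tau)\,\theta\le\Phi. \tag{9}$$

*Step 1: Anchors are rarely delivered.* Cycles with estimate $a\in\mathcal A$ start at rate at most $\pi_a$. Such a cycle contains a transmission only if its excursion is broken, because all other anchors are foreign to $a$. By Lemma 2, anchor estimates are replaced at rate at most $2\theta$. Every delivered anchor, except possibly the last, is later replaced. Hence anchors are delivered at rate at most $2\theta$.

By Lemma 4(b),

$$\text{rate of slots with }X_t\in\mathcal A\text{ and }\hat X_t\ne X_t\ \le\ 2\ell\theta/\eta. \tag{10}$$

Call such a slot an *entry* if also $X_{t-1}\ne X_t$. A fresh attempt starts at each entry. By (6), the anchor is then delivered during that sojourn with probability at least $\eta$. Entries therefore have rate at most $2\theta/\eta$.

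*Step 2: Time spent without an anchor.* Let $p_0$ be the rate of slots $t$ with $\hat X_t\notin\mathcal A$. Each such slot is of at least one of three types.

1. $X_t\in\mathcal A$. By (10), these slots have rate at most $2\tau\theta/\eta$.
2. The window starting at $t$ contains no regular state. Its smallest index then exceeds $\nu/16$. By Markov's inequality, these slots have rate at most $16\Psi/\nu$.
3. $X_t\notin\mathcal A$, and the window starting at $t$ contains a regular state.

For type 3, apply the strong Markov property at the first regular state in the window. With probability at least $1/2$, an anchor is visited in slots $t+1,\dots,t+2\tau-1$. The first anchor visit after $t$ is an entry, since no anchor can be delivered before it. Each entry arises in this way from at most $2\tau$ slots $t$. Type 3 therefore has rate at most $2\cdot2\tau\cdot2\theta/\eta$.

Adding the three bounds and using (9), we obtain

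$$\nu p_0\le16\Psi+10\Phi/\eta. \tag{11}$$

*Step 3: The cost.* Let $U$ be the rate of penalty paid at ages at most $\tau$. Cycles with an anchor estimate contribute at most $\Phi$ to $U$. Any other cycle contributes at most $\nu$ times its length. By (11) and Lemma 3,

$$U\le\Phi+\nu p_0\le31\Psi/\eta.$$

A cycle that reaches age $\tau$ pays $F(\tau)$ at those ages, so such cycles have rate at most $U/F(\tau)$. By Lemma 4(c), the total penalty rate is at most $(1+\Gamma)U$.

For the transmission cost, recall that $\lambda\ell\le F(\tau)$. By (9) and (10), attempts carrying anchors cost at most $2\Phi/\eta$ per slot. All other attempts occur in cycles that reach age $\tau$, and a cycle has at most one delivery. By Lemma 4(b), these attempts cost at most $U/\eta$ per slot. Altogether,

$$J(\phi_{\mathcal A})\le(1+\Gamma+1/\eta)U+2\Phi/\eta\le62\,\Gamma\Psi/\eta,$$

where the last step uses $\Gamma\ge4+1/\eta$ and Lemma 3. $\blacksquare$

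### C. Estimation-Dependent Penalties and the Constrained Problem

Theorem 1 has direct consequences for two further formulations in [7].

First, suppose that the penalty is $f_j$ when the estimate is $j$, and that $f\le f_j\le\omega f$ for all $j$. Then the anchor policy designed for $f$ is within a factor $\omega C$ of the optimum.

Second, suppose that some causal policy has average penalty at most $P$ and transmission rate at most $\alpha>0$. For $\lambda=P/\alpha$, we have $J^*\le2P$. The corresponding anchor policy then has average penalty at most $2CP$ and transmission rate at most $2C\alpha$.

## VI. The Price of Estimation-Based Thresholds

An *estimation-based policy* is a threshold policy whose threshold $\tau_j\in\{1,2,\dots,\infty\}$ depends only on the estimate $j$. Let $J_{\rm E}$ be the infimum of the cost over this class. For geometric delays, this is the class of [7] with infinite thresholds also allowed. For other delays, it is that class with the timeout $d$.

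**Theorem 2.** Let $f(x)=x$.

(a) Under (6), $J_{\rm E}\le C'N J^*$, where $C'$ depends only on $\eta$.

(b) For every $n\ge4$, there is a source with $N=4n+2$ states, a symmetric transition matrix and all $q_{ii}\ge1/2$, for which $D=1$ and $\lambda=n^4$ give

$$J^*\le513\,n,\qquad J_{\rm E}\ge n^2/160.$$

In (b), condition (6) holds with $\eta=1/2$, so the anchor policy is within an absolute constant factor of the optimum. Part (a) is proved in Appendix B.

**Proof of (b):** The source has two *hubs*. Each hub has $2n$ *leaves* of its own, arranged in $n$ pairs. The nonzero off-diagonal transition probabilities are the same in both directions:

| Transition | Probability |
|---|---|
| between the two leaves of a pair | $1/8$ |
| between a leaf and its hub | $1/(8n)$ |
| between the two hubs | $1/n^2$ |

The remaining probability lies on the diagonal. It is at least $3/4$ at a leaf and at least $1/2$ at a hub. The stationary distribution is uniform, so $\mathbb E_jR=N$ for every $j$. We show that hubs are good estimates, but that estimation-based policies rarely deliver them.

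*Upper bound on $J^*$.* Transmit exactly when there is a mismatch and the source is at a hub. After a transient of finite expected cost, the estimate is always a hub. Cycles then start at rate at most $2/N$.

From any slot, the current cycle ends within two steps with probability at least $1/(16n)$. Its length $L$ therefore satisfies $\mathbb EL^2\le8(16n)^2$, and its expected penalty is at most $\mathbb EL^2/2\le1024n^2$.

A cycle contains a transmission only if its first step crosses to the other hub, which has probability $n^{-2}$. It then uses at most two transmissions on average. Its expected transmission cost is thus at most $2n^2$, and $J^*\le(2/N)\cdot1026n^2\le513n$.

*Hubs are hard to deliver.* Fix an estimate $j$, and let $b_k=\mathbb P_j(X_k\text{ is a hub}\mid R>k)$ for $k\ge1$. If $j$ is a leaf, then $b_1=1/(n+1)$. If $j$ is a hub, then $b_1\le4/n^2\le1/n$.

A hub is followed by a hub with probability $3/4$, and a leaf is followed by a hub with probability $1/(8n)$. Every other state enters $j$ with probability at most $1/8$. Therefore

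$$b_{k+1}\le\frac{\frac34b_k+\frac1{8n}}{7/8},$$

and induction gives $b_k\le1/n$ for all $k$.

Now fix an estimation-based policy. When a cycle reaches its threshold, the source is at a hub with probability at most $1/n$. While the source is at a leaf, each transmission succeeds with probability at least $3/4$. A hub is thus reached before such a success with probability at most $1/(6n)$. Hence a cycle that contains a transmission delivers a hub with probability at most $2/n$.

Let $r$ be the rate of cycles that contain a transmission. Let $r_h$ be the rate at which hub estimates are replaced. This equals the rate of hub deliveries, so $r_h\le2r/n$. The transmission cost per slot is therefore at least

$$\lambda r\ge\frac\lambda2\,r+\frac{\lambda n}{4}\,r_h.$$

A cycle that is not cut short by a delivery pays the penalty $F(T)$. Consequently, the cost of the policy is at least the rate of the following charges:

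$$F(T)\wedge\frac{n^4}{2}\ \text{ for a cycle with a leaf estimate},\qquad F(T)\wedge\frac{n^5}{4}\ \text{ for a cycle with a hub estimate}.$$

*Every cycle has a large expected charge.* Runs of consecutive slots at hubs have mean length $4$. From a leaf, a new run starts with probability $1/(8n)$ per slot. So, among $m$ slots beginning at a hub, at most $4+m/(2n)$ are spent at hubs on average.

Let the estimate be a leaf. The first step goes to its hub with probability $1/(8n)$. From there, the source enters the estimate's pair within $n^2$ steps with probability at most $(4+n/2)/(4n)\le1/2$. If it does not, then $T\ge n^2$ and $F(T)\ge n^4/2$. The expected charge is thus at least $n^3/32$.

Let the estimate be a hub. The first step crosses to the other hub with probability $n^{-2}$. The source crosses back within $n^3$ steps with probability at most $(4+n^2/2)/n^2\le3/4$. If it does not, then $F(T)\ge n^6/2$. The expected charge is thus at least $n^3/16$.

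Every cycle has mean length at most $N\le5n$. Hence the cost of the policy is at least $n^3/(32N)\ge n^2/160$. $\blacksquare$

## VII. Conclusions

For a common penalty of growth order $K$ and a per-sojourn delivery probability of at least $\eta$, one threshold, one timeout and one bit per state achieve the optimum cost up to a factor that depends only on $K$ and $\eta$. The window minimum $\Psi$ gives the optimum cost to the same accuracy. For linear AoII and fixed $\eta\le1/2$, thresholds indexed by the estimate lose a worst-case factor $\Theta(N)$. The reason is that they cannot choose which state to deliver. This is consistent with the good performance reported for small sources in [4], [7].

Our constants are large and have not been optimized, and we have not evaluated the anchor policy numerically. The best dependence on $\eta$ remains open. So does the case of estimation-dependent penalties with unbounded ratios.

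## Appendix A: Proof of Lemma 4

(a) Fix $n\ge1$, and write $P=\mathbb P(D\le n)$. The definition of $\ell$ gives $\mathbb P(D\le x)\le x/\ell$ for all $x\ge0$. In particular, $n\ge\ell P$. Hence

$$\mathbb E[D\wedge n]=\int_0^n\mathbb P(x<D\le n)\,dx+n(1-P)\ge\frac{\ell P^2}{2}+\ell P(1-P)\ge\frac{\ell P}{2}.$$

Fix the source path and the policy's random choices, and consider a packet started in one of the slots in question. The past determines the number $n$ of these slots that it will receive if its delay does not expire. The packet occupies $D\wedge n$ of them, and is delivered within them only if $D\le n$. Its delay is independent of the past. Applying the inequality to each packet and summing proves (a).

(b) The denominator in (6) is at least $\mathbb P(D\le d)=d/\ell$. So every attempt succeeds with conditional probability at least $s=\eta d/\ell$, and it occupies at most $d$ slots. Since $d/s=\ell/\eta$, (b) follows.

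(c) Let $Z$ be the number of slots remaining in the cycle, including the current one. The attempt in progress takes at most $d$ slots, and each later attempt ends the cycle with probability at least $s$. A geometric variable with parameter $s$ is stochastically dominated by $1+\xi/s$. Since $d\le\ell\le\tau$, it follows that $Z/\tau$ is stochastically dominated by $2+\xi/\eta$. By (1), the total penalty is at most

$$F(\tau+Z)\le(2+Z/\tau)^{K+1}F(\tau).$$

Taking expectations proves (c). $\blacksquare$

## Appendix B: Proof of Theorem 2(a)

Here $F(x)\ge x^2/2$ and $\tau/2\le\nu\le\tau$. The idea is to replace each anchor of sufficiently small index by a set of states that can be found by sampling at a random time.

*Step 1: Frequently visited states.* Let $\mathcal A'=\{a\in\mathcal A:\rho_a\le\nu/(16N)\}$. Fix $a\in\mathcal A'$, and put $g=\lceil4\rho_a\rceil\le\tau$. Let $y_j$ be the expected number of visits to $j$ at times $0\le t<R\wedge g$ of an excursion from $a$. Then

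$$\sum_jy_j=w_a-\sum_{k=g}^{\tau-1}\mathbb P_a(R>k)\ge w_a-\frac{u_a}{g}\ge\frac34w_a.$$

Hence the set $S_a=\{j:y_j\ge w_a/(4N)\}$ satisfies $\sum_{j\in S_a}y_j\ge w_a/2$.

Run excursions from $a$ until their truncated lengths $R\wedge\tau$ sum to at least $\tau$. All of them start before time $\tau$. By Wald's identity, their expected number is at least $\tau/w_a$. A second application of Wald's identity gives

$$\mathbb E_a\bigl|\{0\le t<2\tau:X_t\in S_a\}\bigr|\ge\tau/2. \tag{12}$$

Let $\sigma_j=\min\{t\ge0:X_t=j\}$, and suppose that $j\in S_a\setminus\{a\}$. Then $g\ge2$, so $g\le8\rho_a$. An excursion from $a$ visits $j$ with probability $p_j\ge y_j/g\ge w_a/(4Ng)$. Wald's identity gives

$$\mathbb E_a[\sigma_j\wedge\tau]\le w_a/p_j\le32N\rho_a. \tag{13}$$

Also, $p_j(1-h(j,a))\le\mathbb P_a(R>\tau)\le\rho_aw_a/(\nu\tau)$. Since $g\le\tau$,

$$1-h(j,a)\le4N\rho_a/\nu\le1/4. \tag{14}$$

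Let $S=\bigcup_{a\in\mathcal A'}S_a$. We analyze the following policy. If the estimate is in $S$, use the threshold $\tau$. Otherwise, draw the threshold uniformly from $\{1,\dots,\tau\}$ at the start of each cycle.

*Step 2: The cost of holding a state of $S$.* Let $U_S$ be the rate of penalty paid at ages at most $\tau$ while the estimate is in $S$. A cycle with such an estimate contains all ages $1,\dots,T\wedge\tau$, and

$$F(T\wedge\tau)\le\sum_{k=1}^{T\wedge\tau}\bigl((R-k)\wedge\tau\bigr).$$

We may therefore charge each of these slots the time until the source next visits the estimate $j$, truncated at $\tau$. For $j\in S_a$, this is at most the truncated time to reach $a$ plus the truncated time from $a$ to $j$. Moreover, $j$ was visited at most $\tau$ slots earlier.

Let $B_a$ be the event that $S_a$ is visited in $[-\tau,0]$. By (13) and the Markov property,

$$U_S\le\sum_{a\in\mathcal A'}\mathbb E_\pi\bigl[(\sigma_a\wedge\tau)+32N\rho_a\,;\,B_a\bigr]. \tag{15}$$

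Let $V_a$ be the event that $a$ is visited in $[-\tau,\tau]$. By (2), $\mathbb P_\pi(V_a)\le3\pi_aw_a$. Applying (14) at the first visit to $S_a$ in $[-\tau,0]$ gives

$$\mathbb P_\pi(B_a\setminus V_a)\le(4N\rho_a/\nu)\,\mathbb P_\pi(B_a)\le\tfrac14\mathbb P_\pi(B_a).$$

Consequently,

$$\mathbb P_\pi(B_a)\le4\pi_aw_a,\qquad \mathbb E_\pi[\sigma_a\wedge\tau\,;\,B_a\setminus V_a]\le8N\rho_a\,\mathbb P_\pi(B_a).$$

An excursion from $a$ has at most $2(T\wedge\tau)$ slots away from $a$ that lie within distance $\tau$ of one of its ends. In each of them, the truncated time to reach $a$ is at most $T\wedge\tau$. Kac's formula gives

$$\mathbb E_\pi[\sigma_a\wedge\tau\,;\,V_a]\le2\pi_a\mathbb E_a\bigl[(T\wedge\tau)^2\bigr]\le4\pi_au_a.$$

Substituting these bounds in (15) and using Lemma 3,

$$U_S\le(4+160N)\Phi\le216N\Psi. \tag{16}$$

*Step 3: Time spent outside $S$.* Let $r$ be the rate at which the estimate moves into $S$ from outside. It equals the rate of moving out, which requires a cycle to reach age $\tau$. Hence $r\le U_S/F(\tau)$.

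Call a slot *missed* if $X_t\in S$ and $\hat X_t\notin S$. Missed slots at which the threshold had already been reached are transmission slots. By Lemma 4(b), their rate is at most $\tau r/\eta$. At any other missed slot, the threshold equals the current age with conditional probability at least $1/\tau$. If it does, (6) gives a move into $S$ with probability at least $\eta$. Missed slots therefore have total rate at most $2\tau r/\eta$.

Let $p_0$ now denote the rate of slots with $\hat X_t\notin S$. Call such a slot $t$ *promising* if the window starting at $t$ meets a cluster whose anchor is in $\mathcal A'$. A window that meets no such cluster has smallest index above $\nu/(16N)$. So the promising slots have rate $p_1\ge p_0-16N\Psi/\nu$.

After a promising slot $t$, an anchor in $\mathcal A'$ is visited before $t+2\tau$ with probability at least $1/2$. By (12), the expected number of visits to $S$ in $[t,t+4\tau)$ is at least $\tau/4$. All these visits are missed slots, unless the estimate moves into $S$ during this interval. Summing over $t$ gives

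$$\frac\tau4\,p_1\le4\tau\cdot\frac{2\tau r}{\eta}+(4\tau)^2r\le\frac{24\tau^2r}{\eta}.$$

It follows that

$$\nu p_0\le16N\Psi+96U_S/\eta. \tag{17}$$

*Step 4: The total cost.* A cycle-$j$ with $j\notin S$ reaches its threshold with probability $\mathbb E_j[T\wedge\tau]/\tau$. Its mean length is at least

$$\mathbb E_j\sum_{k=1}^{T\wedge\tau}\frac{\tau-k+1}{\tau}\ge\frac12\mathbb E_j[T\wedge\tau].$$

Counting cycles of both kinds, those that contain a transmission therefore have rate at most $U_S/F(\tau)+2p_0/\tau$. By Lemma 4(b) and (c), they cost at most $(\Gamma+1/\eta)F(\tau)$ each on average. All remaining cycles together cost at most $U_S+\nu p_0$ per slot. The cost of the policy is thus at most

$$U_S+\nu p_0+(\Gamma+1/\eta)(U_S+2\nu p_0).$$

By (16), (17) and the bound $\Psi\le33J^*$ from Theorem 1, this is at most $C'NJ^*$, with $C'$ depending only on $\eta$.

It remains to remove the randomization. Choosing a threshold in $\{1,\dots,\tau\}$ at the start of each cycle is an SMDP with finitely many states and actions. Its embedded chain is irreducible under every stationary policy. Indeed, the source can follow a shortest path to any other state without pausing, and then stay there until that state is delivered. A finite unichain SMDP has an average-cost optimal policy that is deterministic and stationary [13, Ch. 11]. This is an estimation-based policy, and its cost is no larger than that of the randomized one. $\blacksquare$

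## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, pp. 2215–2228, 2020.

[3] Y. Chen and A. Ephremides, "Preempting to minimize age of incorrect information under transmission delay," *IEEE Trans. Netw.*, 2025.

[4] I. Cosandal, N. Akar, and S. Ulukus, "Multi-threshold AoII-optimum sampling policies for continuous-time Markov chain information sources," *IEEE Trans. Inf. Theory*, 2025. Also arXiv:2407.08592.

[5] J. Luo and N. Pappas, "On the cost of consecutive estimation error: Significance-aware non-linear aging," arXiv:2410.03637.

[6] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369, 2026.

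[7] I. Cosandal, S. Ulukus, and N. Akar, "Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies," arXiv:2606.32010, 2026.

[8] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator, "Competitive snoopy caching," *Algorithmica*, vol. 3, pp. 79–119, 1988.

[9] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, pp. 173–180, 1993.

[10] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, vol. 32, no. 3, pp. 816–832, 2003.

[11] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, "Metastability and low lying spectra in reversible Markov chains," *Commun. Math. Phys.*, vol. 228, pp. 219–255, 2002.

[12] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, pp. 1002–1010, 1947.

[13] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
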